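# Which Explanations Can Be Abduced from Random Examples?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba (2016) asked which classes of formulas can be efficiently abduced from random examples. He showed that $k$-DNFs can be, and gave evidence that conjunctions cannot. We answer the question for $k$-DNFs over an *arbitrary* vocabulary of Boolean predicates, for every $k\ge2$. The vocabulary may be infinite, and the arities may be unbounded.

Abduction is possible in polynomial time if and only if the predicates have bounded degree modulo one common prime. No complexity assumption is needed: for every other vocabulary, polynomially many examples do not suffice. For those vocabularies, efficiently abducing even one conjunction of two literals would learn $K$-juntas in time $2^{O(K)}n^{O(\sqrt K)}$. We also show that statistical query algorithms succeed exactly when the explanations are ordinary DNFs of bounded width.

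The main step is a structure theorem for Boolean functions. Every function of large degree modulo $p$ either expresses a long conjunction, using two copies of itself, or counts modulo a different prime.

## 1 Introduction

To explain an observation is to name a plausible condition under which it would be expected. A maintenance log might show, for example, that a machine halts whenever its filter is clogged and its fan is off, and that this happens often enough to deserve attention. Juba (2016) formulated the search for such conditions as a learning task. Given random examples and a query $c$, one seeks a condition $h$ that holds with noticeable probability and under which $c$ is almost always true.

The central question of that work is which classes of conditions admit efficient algorithms. Juba showed that the elimination algorithm (Valiant 1984) finds $k$-DNF explanations for each fixed $k$, while an algorithm for conjunctions would PAC-learn DNF. He argued that these results decide most natural cases, since a representation usually either reduces to $k$-DNF or expresses conjunctions.

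Some natural cases fall between the two. Suppose that explanations may mention checksums, as in "an odd number of these status bits are set." Parities are not $k$-DNFs, yet linear algebra handles them. Suppose that they may also mention checksums modulo 3. A bounded number of such tests still cannot express a long conjunction (Barrington, Straubing, and Thérien 1990), but we will see that abduction is now intractable. One could go on to majorities, comparisons of numbers, or predicates with no evident structure. We seek one criterion that decides all of these cases.

Work on this task, and on the closely related task of reliable learning (Kalai, Kanade, and Mansour 2012), has mostly proceeded one class at a time. There are better exception-tolerant algorithms for $k$-DNFs (Zhang, Mathew, and Juba 2017), subexponential algorithms for conjunctions (Kanade and Thaler 2014; Diakonikolas, Kane, and Ren 2025), and further hardness results for conjunctions (Durgin and Juba 2019) and halfspaces (Huang and Juba 2026).

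Complete classifications are known for logic-based abduction (Nordh and Zanuttini 2008) and for learning formulas over a finite basis (Dalmau 1999; ten Cate 2026). They concern classes closed under unlimited conjunction or composition, to which Post's lattice applies. The class of $k$-DNFs has neither closure property, and its tractability depends on the bound $k$.

The closest technical precedents come from the sparsification of constraint satisfaction problems. Jansen and Pieterse (2019) used low-degree polynomials to discard redundant constraints. They also used the polynomials of Barrington, Beigel, and Rudich (1994) to prove lower bounds for composite moduli. Bessiere, Carbonnel, and Katsirelos (2020) connected such redundancy to learning. Our algorithm and the last step of our lower bound use the same algebraic ideas. Our contribution is to prove that these cases, together with conjunctions, account for *every* vocabulary.

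### Our Results

We consider $k$-DNFs whose literals are predicates from a vocabulary $\mathcal G$, or their negations. For every fixed $k\ge2$ there are exactly three possibilities.

1. The predicates depend on boundedly many arguments. Then the explanations are ordinary DNFs of bounded width, and statistical queries suffice.
2. They do not, but they have bounded degree modulo some prime. Then abduction takes polynomial time, but polynomially many statistical queries do not suffice.
3. Their degree is unbounded modulo every prime. Then abduction requires superpolynomially many examples. Moreover, an efficient algorithm for a single term of two literals would learn juntas far faster than is known to be possible.

So the boundary suggested by Juba is exact for statistical query algorithms, and only Gaussian elimination is needed beyond it. Every tractable vocabulary also tolerates exceptions, with a polynomial increase in error. The same degree criterion determines when $k$-DNFs over $\mathcal G$ are PAC-learnable.

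The classification rests on Theorem 6, which to our knowledge is new. Its hypothesis says that the value at one vertex of a cube is determined by the values at the other vertices. A similar property characterizes inverse limits of nilsystems in topological dynamics (Host, Kra, and Maass 2010). In our setting no group action is given. We extract one using Ramsey's theorem, and then repeatedly double the width of the conjunctions that the function can simulate.

## 2 Abduction for Vocabularies of Bounded Degree

We use the improper version of Juba's task, in which the output need not belong to the class.

**Definition 1 (Abduction)** *An algorithm for the* abduction task *for a class $\mathcal H$ receives parameters $\mu,\epsilon,\delta\in(0,1/2]$, a query $c$, an alphabet $A\subseteq\{x_1,\dots,x_n\}$, and independent examples from an unknown distribution over $\{0,1\}^n$. It is promised that some $h^*\in\mathcal H$ over $A$ has $\Pr[c\mid h^*]=1$ and $\Pr[h^*]\ge\mu$. With probability $1-\delta$, it must output a circuit $h$ over $A$ such that*

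1. $\Pr[c\mid h]\ge1-\epsilon$, *and*
2. $\Pr[h]\ge\Omega((\mu/n)^b)$, *for a fixed constant $b$.*

*"Polynomial" means polynomial in $n$, $1/\mu$, $1/\epsilon$, and $1/\delta$.*

A *projection* of a Boolean function $f$ onto variables $u_1,\dots,u_m$ is obtained by replacing each argument of $f$ with $0$, $1$, some $u_i$, or some $\neg u_i$. Variables may be repeated or unused. A projection of a projection is again a projection. For a prime $p$, we write $\deg_p f$ for the degree of the multilinear polynomial over $\mathbb F_p$ that equals $f$ on Boolean inputs.

**Definition 2 (Vocabularies)** *A* vocabulary *$\mathcal G$ is any set of Boolean functions, called* predicates. *A $\mathcal G$-literal is a projection of a predicate onto the attributes, or the negation of such a projection. A $k$-term is a conjunction of at most $k$ $\mathcal G$-literals, and $k$-DNF$[\mathcal G]$ is the class of disjunctions of $k$-terms.*

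*The vocabulary has* bounded degree *if there are a prime $p$ and an integer $d$ such that $\deg_p g\le d$ for all $g\in\mathcal G$. It has* bounded arity *if, for some $d$, every predicate depends on at most $d$ of its arguments.*

**Theorem 3 (Classification)** *Let $\mathcal G$ be any vocabulary and let $k\ge2$. The following are equivalent.*

1. *The abduction task for $k$-DNF$[\mathcal G]$ can be solved in polynomial time.*
2. *It can be solved from polynomially many examples.*
3. *$\mathcal G$ has bounded degree.*

*The task can be solved with polynomially many statistical queries of inverse-polynomial tolerance if and only if $\mathcal G$ has bounded arity.*

This follows from Theorems 4, 14, and 16 below.

### Remarks on the Definitions

The vocabulary containing only the identity function gives ordinary $k$-DNF. As in Juba's definition, the algorithm's resources do not grow with the number of terms in $h^*$. Theorem 15 addresses the case in which $h^*$ is short.

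The restriction to $k\ge2$ is necessary. For checksums modulo 2 and 3, one can abduce $1$-DNFs by running the algorithm below over both fields and taking the disjunction of the outputs. But this vocabulary has unbounded degree modulo every prime.

It also matters that predicates may be negated. The vocabulary of all ORs has unbounded degree, but without negation it would yield only ordinary $k$-DNFs. We do not classify the case $k=1$ or the case without negation.

### The Elimination Algorithm over a Field

Algorithm 1 is the closure algorithm for vector spaces (Helmbold, Sloan, and Warmuth 1992), applied to the examples that falsify the query.

```
input : Examples, query c, alphabet A, prime p, degree e.
output: A disjunction of polynomial inequations over A.
begin
    Let B be the set of monomials over A of degree at most e.
    for each example x with c(x) = 0 do
        if some Q in B has Q(x) ≠ 0 (mod p) then
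            Delete Q from B.
            Replace each remaining Q' by Q' − (Q'(x)/Q(x))·Q.
    return the disjunction over Q in B of "Q ≠ 0 (mod p)".
end
```

**Algorithm 1:** Elimination over $\mathbb F_p$

**Theorem 4** *Suppose that $\deg_p g\le d$ for all $g\in\mathcal G$, and let $N=\sum_{i\le kd}\binom ni$. With $e=kd$, Algorithm 1 solves the abduction task for $k$-DNF$[\mathcal G]$ in polynomial time using $O(\frac1{\mu\epsilon}(N+\log\frac1\delta))$ examples. Its output satisfies $h\ge h^*$ pointwise, so $\Pr[h]\ge\mu$.*

**Proof:** At every stage, $B$ is a basis for the multilinear polynomials over $A$ of degree at most $kd$ that vanish on all examples seen with $c=0$. The current hypothesis accepts $x$ exactly when some polynomial in this space is nonzero at $x$.

Projection and negation do not increase degree, so each term of $h^*$ has degree at most $kd$. With probability one, it vanishes on every example with $c=0$. It therefore remains in the span of $B$, and $h\ge h^*$.

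Call $\Pr[\neg c\wedge h]$ the *error* of the current hypothesis. The error never increases, and it equals the probability that the next example causes a deletion. There are at most $N$ deletions. Hence the probability that the error still exceeds $\mu\epsilon$ after $m$ examples is at most $\Pr[\mathrm{Bin}(m,\mu\epsilon)\le N]$. By the Chernoff bound, this is at most $\delta$ once $m\mu\epsilon\ge2N+8\ln(1/\delta)$. Finally, error at most $\mu\epsilon$ and $\Pr[h]\ge\mu$ give $\Pr[\neg c\mid h]\le\epsilon$. ■

## 3 Exception-Tolerant Abduction

One exception can destroy a good polynomial in Algorithm 1. Nevertheless, the guarantee that Juba obtained for ordinary $k$-DNFs extends to every vocabulary of bounded degree. We use the device of Kearns and Li (1993): a sufficiently small sample probably contains no exceptions.

**Theorem 5** *Let $\mathcal G$ and $N$ be as in Theorem 4. Suppose that some $h^*\in k$-DNF$[\mathcal G]$ over $A$ has $\Pr[h^*]\ge\mu$ and $\Pr[\neg c\wedge h^*]\le\mu\epsilon$. Then in polynomial time, with probability $1-\delta$, we can find $h\ge h^*$ with $\Pr[c\mid h]\ge1-O(N\epsilon)$.*

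**Proof:** Run Algorithm 1 on $m=\lfloor1/(20\mu\epsilon)\rfloor$ examples. With probability at least $0.95$, none satisfies $\neg c\wedge h^*$, and then the output contains $h^*$.

Let $E_i$ be the error after $i$ examples. The sum $\sum_{i=0}^m\mathbb E[E_i]$ is the expected number of deletions on $m+1$ examples, so it is at most $N$. Since the errors are nonincreasing, $\mathbb E[E_m]\le N/(m+1)\le20N\mu\epsilon$. By Markov's inequality, a run is therefore *good* with probability at least $0.9$, meaning that its output contains $h^*$ and has error at most $400N\mu\epsilon$.

Make $R=O(\log\frac1\delta)$ independent runs, so that at least $3R/4$ are good with probability $1-\delta$. Let $h$ accept when at least $R/2$ of the outputs accept. Then $h\ge h^*$. Every point accepted by $h$ is accepted by at least $R/4$ good runs, so $\Pr[\neg c\wedge h]\le1600N\mu\epsilon$. Dividing by $\Pr[h]\ge\mu$ gives the claim. ■

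## 4 Predicates of High Degree Express Conjunctions or Count

Write $|u|$ for the number of ones in $u$. We say that a Boolean function $f$

- is *$t$-rigid* if no two of its projections onto $t$ variables differ at exactly one point;
- *counts modulo $q$ on $\ell$ variables* if it has a projection onto $\ell$ variables of the form $\gamma(|u|\bmod q)$, where $\gamma:\mathbb Z_q\to\{0,1\}$ is not constant.

**Theorem 6** *For every prime $p$ and all $t,\ell\ge1$, there is a $d$ with the following property. Every $t$-rigid Boolean function $f$ with $\deg_p f\ge d$ counts on $\ell$ variables modulo some prime $q\ne p$ with $q\le2^t$.*

The plan is as follows. We first restrict $f$ so that it depends only on the weights of several blocks of variables, while keeping its degree high. Rigidity makes this dependence periodic. If no other prime appears in the periods, we obtain a function on an abelian $p$-group. Within that group we find another function of high degree, each of whose arguments can be fed the AND of two inputs. Repeating the construction eventually produces an AND of $t$ inputs, which contradicts rigidity.

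Fix $p$ throughout this section. For $g$ on $\{0,1\}^K$ with values in $\mathbb F_p$, let
$$\operatorname{top}(g)=\sum_{u\in\{0,1\}^K}(-1)^{K-|u|}g(u)\pmod p.$$
This is the coefficient of $u_1\cdots u_K$ in $g$. Call $g$ *full* if $\operatorname{top}(g)\ne0$. When the arguments range over integers or residues, these notions refer to the values at $0/1$ arguments.

The sum defining $\operatorname{top}$ may be taken over one group of variables at a time. In particular, any variable of a full function can be fixed so that the result is full. It follows that if $\deg_p f\ge K$, then some restriction of $f$ to exactly $K$ variables is full: set the variables outside a largest monomial to zero, and fix further variables one at a time.

We use Ramsey's theorem (1930) in the following form. For all $r,L$ there is an $R(r,L)$ such that, whenever the subsets of an $R(r,L)$-element set are given $r$ colors, there is an $L$-element subset within which the color of a set depends only on its size. We also use the following.

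**Theorem 7 (Huang 2019)** *If a Boolean function has degree $M$ over the reals, then at some input there are at least $\sqrt M$ coordinates, each of which changes its value when flipped.*

### Symmetric Projections

The first lemma is a version of the periodicity argument of Morse and Hedlund (1938).

**Lemma 8** *Let $f$ be $t$-rigid, and let $s(|u|)$ be a projection of $f$ onto $L\ge2^t+t$ variables. Then $s$ extends to a periodic function on $\mathbb Z$ with least period $\pi\le2^t$. If a prime $q$ divides $\pi$ and $L\ge(\ell+1)2^t$, then $f$ counts modulo $q$ on $\ell$ variables.*

**Proof:** Let $W_i=(s(i),\dots,s(i+t-1))$ for $0\le i\le L-t+1$. For $i,j\le L-t$, both $s(i+|v|)$ and $s(j+|v|)$ are projections of $f$ onto $t$ variables $v$. If $W_i=W_j$, they agree except possibly at the all-ones point. By rigidity they agree there too, so $W_{i+1}=W_{j+1}$. The same argument at the all-zeros point gives the converse implication.

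Two of $W_0,\dots,W_{2^t}$ coincide. Propagating this equality in both directions shows that $s$ has a period of at most $2^t$. Extend $s$ periodically, and let $\pi$ be the least period of the extension.

If $q\mid\pi$, then $s(a)\ne s(a+\pi/q)$ for some $0\le a<\pi$. Set $a$ arguments to one, repeat each of $\ell$ variables $\pi/q$ times, and set the rest to zero. The resulting projection $s(a+(\pi/q)|v|)$ counts modulo $q$. ■

Ramsey's theorem alone might leave a constant function. The next lemma obtains symmetry while preserving the degree.

**Lemma 9** *For all $K,L$ there is an $N$ such that the following holds for every full Boolean function $g$ on $N$ variables. There are disjoint blocks $V_1,\dots,V_K$ of $L$ variables each, bits $b_1,\dots,b_K$, and a fixing of the other variables, under which*
$$g=\psi(w_1,\dots,w_K).$$
*Here $w_i$ is the number of variables in $V_i$ that differ from $b_i$, and $\psi$ is full.*

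**Proof:** We construct the blocks one at a time. After $i$ steps, a restriction of $g$ has the form $\phi(w_1,\dots,w_i;y)$, where $y\in\{0,1\}^{N_i}$ and $\phi$ is full. The sizes are chosen backwards. Put $N_K=0$ and $N_i=N_{i+1}+M_i$, where
$$M_i=4R(r_i,L)^2,\qquad r_i=2^{(L+1)^i2^{N_{i+1}}},$$
and take $N=N_0$.

For the next step, split $y=(z,y')$ with $z\in\{0,1\}^{M_i}$. Color $z$ by the entire function $F(z)=\phi(\,\cdot\,;z,\,\cdot\,)$. There are at most $r_i$ colors. Let $\theta(z)=\operatorname{top}(F(z))$. Since $\phi$ is full, so is $\theta$.

Now $\theta$ is an $\mathbb F_p$-linear combination of the indicators of its level sets, so one of these indicators is full. That indicator has real degree $M_i$. By Theorem 7, there is a point $z_0$ with $2R(r_i,L)$ coordinates that each change $\theta$ when flipped. At least half of them have the same value $b_{i+1}$ in $z_0$.

By Ramsey's theorem, these include a block $V_{i+1}$ of size $L$ such that flipping a subset of $V_{i+1}$ in $z_0$ gives a color depending only on the size $w_{i+1}$ of the subset. Fix the other coordinates of $z$ as in $z_0$. The new function has top coefficient $\theta(z_1)-\theta(z_0)$, where $z_1$ is $z_0$ with one coordinate of $V_{i+1}$ flipped. This is nonzero. ■

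### Rigid Functions on a Group

Let $P$ be a power of $p$, possibly $1$, and let $G=\mathbb Z_P^M$. A *$t$-cube* of $\psi:G\to\{0,1\}$ is a function on $\{0,1\}^t$ of the form
$$u\mapsto\psi(a_0+u_1a_1+\dots+u_ta_t),\qquad a_0,\dots,a_t\in G.$$
We say that $\psi$ is *$t$-rigid on $G$* if no two of its $t$-cubes differ at exactly one point. This property is preserved by translation and by fixing coordinates. A *rigid coloring* of $G$ is a tuple $F$ of functions, each $t$-rigid on $G$; the color of $z$ is $F(z)$.

**Lemma 10** *For all $r,t$ there is a $\rho(r,t)>0$ such that, in any rigid coloring with at most $r$ colors, every nonempty color class has density at least $\rho(r,t)$.*

**Proof:** Let $Q=(2^t)!$, $L=Q+2^t+t$, and $R=R(r,L)$. Fix $z\in G$ and take any $a_1,\dots,a_R\in G$. Color each $J\subseteq[R]$ by $F(z+\sum_{j\in J}a_j)$. On some $L$ indices, this color depends only on $|J|$.

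Each component of $F$ thus gives a symmetric Boolean function of $L$ variables. That function is $t$-rigid, since its projections onto $t$ variables are $t$-cubes of the component. By Lemma 8, its period divides $Q$. So there is a set $J$ of size $Q$ with $F(z+\sum_{j\in J}a_j)=F(z)$.

Now choose the $a_j$ independently and uniformly. For each nonempty $J$, the point $z+\sum_{j\in J}a_j$ is uniform in $G$. At least one of these points always has the color of $z$. By a union bound, that color has density at least $2^{-R}$. ■

The next lemma finds an AND of two inputs. Its Fourier calculation is the classical one of Bogolyubov (1939).

**Lemma 11** *For all $r,t,P$, the following holds when $M$ is large enough. Let $F$ be a rigid coloring of $G=\mathbb Z_P^M$ with at most $r$ colors, and let $\theta:G\to\mathbb F_p$ be full and constant on each color class. Then there are $x,a,b\in G$ such that*
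$$F(x)=F(x+a)=F(x+b)\qquad\text{and}\qquad\theta(x+a+b)\ne\theta(x).$$

**Proof:** Suppose not. Let $\rho=\rho(r^2,t)$. For a color class $C$, define
$$\Lambda_C(z)=\Pr_{a,b\in G}[\,z-a,\ z-b,\ z-a-b\in C\,].$$
We claim that $\Lambda_C(z)\ge\rho^2$ for every $z\in C$. By Lemma 10, $z-a\in C$ with probability at least $\rho$. For each such $a$, apply Lemma 10 to the rigid coloring $y\mapsto(F(y),F(y-a))$. The class of $z$ in this coloring is $\{y:y,\,y-a\in C\}$, and $z-b$ lies in it with probability at least $\rho$. This proves the claim.

Expand $1_C=\sum_\chi\widehat C(\chi)\chi$ in the characters of $G$. Then
$$\Lambda_C(z)=\mathbb E_{y,y'}\big[1_C(y)1_C(y')1_C(y+y'-z)\big]=\sum_\chi\widehat C(\chi)\,\overline{\widehat C(\chi)}^{\,2}\chi(-z).$$
Put $\eta=\rho^2/4$, and let $\Gamma$ be the set of characters with $|\widehat C(\chi)|\ge\eta$ for some class $C$. Parseval's identity gives $\sum_C\sum_\chi|\widehat C(\chi)|^2=1$, so $|\Gamma|\le\eta^{-2}$. The common kernel $H$ of these characters therefore has index at most $P^{1/\eta^2}$. For $e\in H$,
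$$|\Lambda_C(z+e)-\Lambda_C(z)|\le2\sum_{\chi\notin\Gamma}|\widehat C(\chi)|^3\le2\eta<\rho^2.$$

Hence $\Lambda_C(z+e)>0$ whenever $z\in C$ and $e\in H$. That is, $z+e=x+a+b$ with $x$, $x+a$, and $x+b$ all in $C$. Our supposition gives $\theta(z+e)=\theta(x)=\theta(z)$. So $\theta$ is invariant under $H$.

Let $T_e$ denote translation by $e$, and let $e_1,\dots,e_M$ be the unit vectors. Then
$$\operatorname{top}(\theta)=\Big(\prod_{i=1}^M(T_{e_i}-1)\,\theta\Big)(0).$$
If $M\ge P^{1+1/\eta^2}$, some $P$ of the $e_i$ lie in one coset $e+H$. On $H$-invariant functions, their factors multiply to $(T_e-1)^P$. In characteristic $p$ this equals $T_{Pe}-1=0$. This contradicts the fullness of $\theta$. ■

**Lemma 12** *For all $K,t,P$ there is an $M$ such that the following holds for every full $\psi$ that is $t$-rigid on $\mathbb Z_P^M$. The coordinates can be split into $K$ blocks, with vectors $x_i,a_i,b_i$ on block $i$, so that for all $v,v'\in\{0,1\}^K$,*
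$$\psi\big((x_i+v_ia_i+v_i'b_i)_{i\le K}\big)=g'(v_1v_1',\dots,v_Kv_K'),$$
*where $g'$ is a full Boolean function.*

**Proof:** We proceed as in Lemma 9. After $i$ blocks have been chosen and substituted, we have a function $\phi(s_1,\dots,s_i;y)$ of the bits $s_j=v_jv_j'$ and the remaining coordinates $y\in\mathbb Z_P^{N_i}$. We maintain that $\phi$ is full. Put $N_K=0$, and choose $N_i-N_{i+1}$ large enough for Lemma 11 with $r=2^{2^iP^{N_{i+1}}}$. Take $M=N_0$.

Split $y=(z,y')$, with $y'$ of length $N_{i+1}$. Let $F(z)=\phi(\,\cdot\,;z,\,\cdot\,)$ and $\theta(z)=\operatorname{top}(F(z))$. Each component of $F$ is obtained from $\psi$ by fixing coordinates. So $F$ is a rigid coloring with at most $r$ colors, and $\theta$ is full.

Lemma 11 supplies $x,a,b$ for which $F(x+va+v'b)$ depends only on the product of the bits $v$ and $v'$. Use these for block $i+1$. The new function has top coefficient $\theta(x+a+b)-\theta(x)\ne0$. ■

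### Doubling the Width

**Proof of Theorem 6:** Let $f$ be $t$-rigid, and suppose that it does not count on $\ell$ variables modulo any prime $q\ne p$ with $q\le2^t$. We will bound $\deg_p f$. Put $L=(t+\ell+1)2^t$, and let $P$ be the largest power of $p$ that is at most $2^t$.

For $j\ge1$, let $\mathcal T_j$ consist of the two constants and the conjunctions of at most $j$ literals over $u_1,\dots,u_L$. Call a Boolean function $g$ *$j$-admissible* if every substitution of members of $\mathcal T_j$ for its arguments gives a projection of $f$. Every restriction of $f$ is $1$-admissible.

*Claim.* For each $K$ there is an $N$, depending only on $K,p,t,\ell$, with the following property. If there is a full $j$-admissible function on $N$ variables, then there is a full $2j$-admissible function on $K$ variables.

To prove the claim, take $M$ from Lemma 12, and then take $N$ from Lemma 9 for $M$ blocks of size $L$. Let $g$ be full and $j$-admissible on $N$ variables, and let $\psi(w_1,\dots,w_M)$ be the full function given by Lemma 9.

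Fixing all but one $w_i$ gives a symmetric projection of $g$ onto $L$ variables. By admissibility, this is a projection of $f$. By Lemma 8 and our supposition, its period is a power of $p$ that is at most $2^t$, and so divides $P$. We may therefore regard $\psi$ as a function on $\mathbb Z_P^M$. It has the following property.

> $(*)$ If each $w_i$ is a $\mathbb Z_P$-linear combination of the constant $1$ and at most $t+\ell$ members of $\mathcal T_j$, then $\psi(w_1,\dots,w_M)$ is a projection of $f$.

Indeed, the number of ones in $V_i$ is either $w_i$ or $L-w_i$. In both cases, the required number of ones modulo $P$ is a linear combination of the same functions, with coefficients in $\{0,\dots,P-1\}$. Substitute each function for as many variables of $V_i$ as its coefficient specifies, and substitute $0$ for the rest. This uses at most $(t+\ell+1)(P-1)\le L$ variables. Now $(*)$ follows from the admissibility of $g$.

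By $(*)$, every $t$-cube of $\psi$ is a projection of $f$. So $\psi$ is $t$-rigid on $\mathbb Z_P^M$, and Lemma 12 gives a full function $g'$ on $K$ variables. Any $K$ members of $\mathcal T_{2j}$ can be written as products $\tau_i\tau_i'$ with $\tau_i,\tau_i'\in\mathcal T_j$. Then
$$g'(\tau_1\tau_1',\dots,\tau_K\tau_K')=\psi\big((x_i+\tau_ia_i+\tau_i'b_i)_{i\le K}\big).$$
Each coordinate on the right uses only two members of $\mathcal T_j$, so by $(*)$ this is a projection of $f$. Thus $g'$ is $2j$-admissible, proving the claim.

Starting from $K=1$, iterate the map $K\mapsto N$ of the claim $\lceil\log_2t\rceil$ times, and call the result $d$. If $\deg_p f\ge d$, then $f$ has a full restriction to $d$ variables. Applying the claim repeatedly gives a full $t$-admissible function $g$ of one variable. Then $g(0)\ne g(1)$, so $g(u_1\cdots u_t)$ and the constant $g(0)$ are projections of $f$ onto $t$ variables that differ at exactly one point. This contradicts rigidity. ■

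The bound on $d$ is very large. Its size does not affect the exponents in the next section.

## 5 Abduction for All Other Vocabularies Is Hard

Theorem 6 lets us express a long conjunction by just two $\mathcal G$-literals, after a comparatively small expansion of the attributes.

**Lemma 13** *Suppose that $\mathcal G$ does not have bounded degree. There is a constant $\kappa$ such that, for every $K$, the conjunction $u_1\wedge\dots\wedge u_K$ is a $2$-term over $\mathcal G$ whose attributes are the monomials in $u$ of degree at most $\kappa\sqrt K$.*

**Proof:** Suppose first that for every $t$, some predicate is not $t$-rigid. Take two projections $f_1,f_2$ onto $K$ variables that differ at exactly one point. By negating variables and exchanging the two functions, we may assume that this is the all-ones point and that $f_1=1$ there. Then $f_1\wedge\neg f_2$ is the required conjunction.

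Otherwise, all predicates are $t$-rigid for some fixed $t$. For any prime $p$ and any $\ell$, Theorem 6 gives a predicate that counts on $\ell$ variables modulo a prime $q\ne p$ with $q\le2^t$. There are finitely many choices of $q$ and $\gamma$. So one choice works for infinitely many $\ell$, and hence, by setting variables to zero, for all $\ell$. Apply this with $p=2$ to obtain a prime $q_1$, and then with $p=q_1$ to obtain a prime $q_2\ne q_1$.

For $q\in\{q_1,q_2\}$, every Boolean function $Z$ is now a $\mathcal G$-literal over the monomials of degree at most $\deg_q Z$. To see this, choose $\alpha,\beta$ with $\gamma(\alpha)=0$ and $\gamma(\beta)=1$. Expand $\alpha+(\beta-\alpha)Z$ modulo $q$, and supply each monomial to the counter as many times as its coefficient specifies.

We finish with the construction of Barrington, Beigel, and Rudich (1994). Let $z=K-|u|$, and let $Q_i$ be the least power of $q_i$ exceeding $\sqrt K$. Let $Z_i$ indicate that $Q_i$ divides $z$. By Lucas's theorem,
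$$Z_i\equiv\binom{z+Q_i-1}{Q_i-1}\pmod{q_i}.$$
The right side is an integer-valued polynomial in $u$, so its multilinear expansion has integer coefficients. Its degree is less than $Q_i\le q_i\sqrt K$. Since $Q_1$ and $Q_2$ are coprime and $Q_1Q_2>K$, the conjunction $Z_1\wedge Z_2$ holds exactly when $z=0$. ■

Put $e=\lfloor\kappa\sqrt K\rfloor$. To *expand* a labeled example $(x,y)$ with $x\in\{0,1\}^n$, list the values of all conjunctions of at most $e$ literals of $x$, followed by $y$. This gives $n'\le(2n+1)^e+1$ attributes. We take the query to be $y$ and the alphabet to be all the other attributes. By Lemma 13, every conjunction of at most $K$ literals of $x$ is a $2$-term over this alphabet.

### A Lower Bound on the Number of Examples

**Theorem 14** *If $\mathcal G$ does not have bounded degree, then no algorithm solves the abduction task for $2$-DNF$[\mathcal G]$ from polynomially many examples, whatever its running time.*

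**Proof:** Suppose that one does, and fix $\mu=\epsilon=\delta=1/4$. There is a constant $b$ such that, on $n'$ attributes with $n'$ large, it uses at most $(n')^b$ examples and guarantees $\Pr[h]\ge(n')^{-b}$. Fix $K>2b\kappa\sqrt K$, and let $n$ grow.

Let $X$ be the set of strings in $\{0,1\}^n$ with exactly $K$ ones. Then $|X|=\binom nK=\omega((n')^{2b})$. Label these strings by independent fair bits, and use the uniform distribution on their expansions.

Each string in $X$ is singled out, within $X$, by the conjunction of its $K$ true variables. So the label is computed by a member of $2$-DNF$[\mathcal G]$. With probability $1-o(1)$, at least a quarter of the labels are ones, and the promise holds.

Condition on the algorithm's examples and coins. This fixes $h$, and the unseen labels remain independent fair bits. If $\Pr[h]\ge(n')^{-b}$, then $h$ accepts $\omega((n')^b)$ strings of $X$, almost all of them unseen. With probability $1-o(1)$, fewer than three quarters of those strings have label one. Hence some labeling satisfies the promise and makes the algorithm fail with probability $1-o(1)$. ■

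### Abducing One Term Solves Hard Learning Problems

The explanations in that proof are long. For short explanations, the obstacle is computational.

**Theorem 15** *Suppose that $\mathcal G$ does not have bounded degree, and that the abduction task for single $2$-terms over $\mathcal G$ can be solved in polynomial time. Then $s$-term DNFs of width $K$ are PAC-learnable in time $n^{O(\sqrt K)}\,\mathrm{poly}(s,1/\epsilon,1/\delta)$. In particular, $K$-juntas are PAC-learnable in time $2^{O(K)}n^{O(\sqrt K)}\,\mathrm{poly}(1/\epsilon,1/\delta)$.*

**Proof:** We apply the reduction in Theorem 5 of Juba (2016) to expanded examples. Let $\varphi$ be the target, and consider any distribution. If $\Pr[\varphi]\le1/4$, the constant $0$ is a weak hypothesis.

Otherwise, some term of $\varphi$ has probability at least $1/(4s)$, and after expansion it is a valid $2$-term. Abduction finds $h$ with $\Pr[\varphi\mid h]\ge3/4$ and $\Pr[h]\ge1/\mathrm{poly}(n',s)$. Put $Y=2\varphi-1$. Then
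$$\mathbb E[Y(2h-1)]+\mathbb E[Y]=2\,\mathbb E[Yh]\ge\Pr[h].$$
So either $h$ or the constant $1$ predicts $\varphi$ with advantage at least $\Pr[h]/4$. We can select a weak hypothesis from $0$, $1$, and $h$ by sampling. Boosting (Schapire 1990) gives a PAC-learner running in time $\mathrm{poly}(n',s,1/\epsilon,1/\delta)$. A $K$-junta is a DNF of width $K$ with at most $2^K$ terms. ■

Known algorithms for $K$-juntas take time $n^{\Omega(K)}$, even under the uniform distribution (Mossel, O'Donnell, and Servedio 2004; G. Valiant 2015).

### Statistical Queries

A *statistical query* of tolerance $\tau$ returns the expectation of a $[0,1]$-valued function of an example, to within $\tau$ (Kearns 1998).

**Theorem 16** *For $k\ge2$, the abduction task for $k$-DNF$[\mathcal G]$ can be solved with polynomially many statistical queries of inverse-polynomial tolerance if and only if $\mathcal G$ has bounded arity.*

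**Proof:** If each predicate depends on at most $d$ arguments, then $h^*$ is an ordinary $kd$-DNF. Let $N$ be the number of ordinary terms $T$ over $A$ of width at most $kd$. Query each $\Pr[\neg c\wedge T]$ with tolerance $\tau=\mu\epsilon/(2N)$, and retain $T$ if the answer is at most $\tau$. The disjunction of the retained terms contains $h^*$ and has error at most $\mu\epsilon$. This is Juba's tolerant elimination algorithm.

Conversely, suppose that the arity is unbounded. If no single $t$ makes all predicates $t$-rigid, then all conjunctions are $2$-terms, as in Lemma 13. In this case put $q=2$, and let $\gamma$ be the identity.

Otherwise, all predicates are $t$-rigid for some $t$. A Boolean function of real degree $d$ depends on at most $d2^d$ variables (Nisan and Szegedy 1994), so the real degrees are unbounded. Theorem 7 and Ramsey's theorem give arbitrarily long symmetric projections $s(|u|)$ with $s(0)\ne s(1)$. By Lemma 8, there are a prime $q$ and a nonconstant $\gamma$ such that $\gamma(|u|\bmod q)$ is a $\mathcal G$-literal for every number of variables. Negating if necessary, assume that the mean $\beta$ of $\gamma$ is at most $1/2$.

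Draw $z$ uniformly from $\mathbb Z_q^n$, and let the alphabet consist of the indicators $[z_i=v]$. For a set $S$ of $K$ coordinates, let the query attribute $y$ equal
$$c_S(z)=\gamma\Big(\sum_{i\in S}z_i\Big).$$
In both cases, a valid $2$-term has probability at least $\mu=q^{-K}$. In the first case it is a conjunction that fixes these coordinates. In the second it is $c_S$ itself, obtained by supplying $v$ copies of each $[z_i=v]$, $i\in S$, to the counter.

We use the orthogonality argument of Blum et al. (1994). The functions $c_S$ are pairwise independent, so the functions $c_S-\beta$ are orthogonal. Answer every query $\xi(z,y)$ as though $y$ were an independent bit of mean $\beta$. For the distribution given by $S$, the error in this answer is
$$\mathbb E_z\big[(c_S(z)-\beta)(\xi(z,1)-\xi(z,0))\big].$$
By Bessel's inequality, its absolute value exceeds $\tau$ for at most $\tau^{-2}$ sets $S$.

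Fix $\epsilon=\delta=1/4$ and the algorithm's coins, and let $h$ be its output. Apply the same bound to $\xi=h(z)y$ with $\tau=\Pr[h]/8$. It gives $\Pr[c_S\mid h]\le5/8$ for all but $64/\Pr[h]^2$ sets $S$.

Thus the answers are legal and $h$ fails for all but $O_K(n^b)$ sets $S$, where $b$ does not depend on $K$. For $K>b$ this is a vanishing fraction of the $\binom nK$ sets. Averaging over the coins gives an $S$ on which the algorithm fails with probability $1-o(1)$. ■

## 6 Applications

### Inductive Learning

It is natural to enrich Valiant's $k$-DNF learner by admitting more elaborate literals. Our results say exactly how far this can go.

**Corollary 17** *Let $\mathcal G$ be any vocabulary and let $k\ge2$. Then $k$-DNF$[\mathcal G]$ is PAC-learnable in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ if $\mathcal G$ has bounded degree. Otherwise, its VC dimension is not bounded by any polynomial in $n$.*

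**Proof:** In the first case, run Algorithm 1 with the label as the query. By the proof of Theorem 4, its output contains the target, and has error at most $\epsilon$ after $O(\frac1\epsilon(N+\log\frac1\delta))$ examples. In the second case, the proof of Theorem 14 shatters $\binom nK$ points using $n^{O(\sqrt K)}$ attributes, for every fixed $K$. ■

So for these classes, as for the abduction task, polynomial time suffices whenever polynomially many examples do.

### Selection of Preconditions

Juba's *precondition search* task also supplies an observation $x^*$ satisfied by $h^*$, and requires that $h(x^*)=1$. The hypotheses of Theorems 4 and 5 contain $h^*$ pointwise, so they meet this requirement without being given $x^*$. For any vocabulary of bounded degree, one run of Algorithm 1 therefore yields a precondition that covers every observation having a valid $k$-term explanation.
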